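# Faking It Does Not Make It: In the Worst Case, Rotation-Equivariant Federated Learning Needs Ω(d) Vectors to Beat Training Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating data from the global model has been proposed as a way to remove data heterogeneity in federated learning (FL) without extra communication. We show that, in the worst case, no such computation lets clients benefit appreciably from one another until $\Omega(d)$ vectors have been exchanged, where $d$ is the input dimension. Our assumption is that local computation is equivariant under rotations of the input. This covers exact local solvers, and gradient-based training, generation and distillation with networks whose first layer is dense. The output may be nonlinear, an ensemble, or personalized.

We prove two tight results. 1) In fixed-design linear regression with a shared parameter, the minimax risk with $o(d)$ vectors is $1-o(1)$ times that of training alone, although pooling $K$ clients would reduce it by a factor $K$. 2) There are linearly separable tasks on which clients with $n<d$ samples each stay at chance accuracy with $o(d-n)$ vectors, **even if their data are IID**, while $d-n+1$ vectors give perfect accuracy if the clients jointly hold $d$ samples. The hard instances are ill-conditioned, with norms polynomial in $d$ and $K$.

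## 1 Introduction

Clients join a federation because their pooled data support a better predictor than their own data do. Data heterogeneity is usually blamed when this benefit is slow to appear, and many methods respond by correcting the local models (Li et al., 2020; Karimireddy et al., 2020).

Ye et al. (2024) propose to correct the data instead. In their method, FedCOG, a client generates inputs on which the global and local models disagree, and distills the global model on those inputs. The aim is to make the federation more homogeneous while sending only ordinary model updates. Their convergence theorem recovers the rate of FedAvg (McMahan et al., 2017), and leaves the underlying question open:

> Can computation at the clients, such as generating data, deliver the benefit of pooling without communication comparable to sending the data?

The usual lower bounds do not answer this question. They concern the parameters of a linear model, whereas a learner only needs good predictions and may use a larger or personalized model. They also rely on adversarial partitions, which are exactly what generated data are meant to undo.

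We give a negative answer for all rotation-equivariant clients. The proof has two components. 1) We hide the label in a feature that fewer than a constant multiple of $d-n$ matrix-vector products cannot detect. 2) We add irrelevant features that mask everything a client could compute on its own. Together they make the whole execution nearly independent of the informative feature.

Our contributions, all under Assumption 3.1 below, are as follows.

- **Heterogeneity is inherent.** For linear regression with heterogeneous features and $o(d)$ exchanged vectors, training alone is minimax optimal, including the leading constant (Theorem 5.4).
- **Homogeneity would not suffice.** With $n<d$ samples per client, learning a separable task takes $\Theta(d-n)$ vectors in the worst case. This holds for IID clients and under every label skew (Theorem 5.5).
- **Aggregation does not remove the barrier.** If a sum over all clients counts as one vector, coming within a fixed factor of the centralized regression risk still takes $\Theta(d)$ vectors, for all sufficiently large $K$ (Corollary 5.6).

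## 2 Related Work

**Data generation in FL.** Generated data have been used for distillation (Zhu et al., 2021; Ye et al., 2024) and as compressed messages (Goetz & Tewari, 2020). These works propose algorithms. We bound what any equivariant generator can achieve.

**Communication lower bounds.** The closest work is Arjevani & Shamir (2015), who prove round lower bounds under a span assumption that permits unlimited local computation. They bound optimization error, and note that their multi-round constructions do not apply to randomly partitioned data. Their assumption allows diagonal preconditioners, which ours does not. Recent bounds under Hessian similarity also use span assumptions (Wang, 2026).

Quadratic bit lower bounds are known for outputting a linear solution (Dagan et al., 2019; Vempala et al., 2020; Ghadiri et al., 2024). The form of the output can matter: Balcan et al. (2012) show that two parties need $\Omega(d^2)$ bits to learn parities properly, but only $O(d)$ bits with personalized improper predictors. Statistical lower bounds for distributed regression (Zhang et al., 2013) require about one vector per client. To our knowledge, no earlier result shows that $\Omega(d)$ vectors are needed for prediction itself by interacting clients with unlimited equivariant computation.

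**Query complexity and rotation invariance.** Braverman et al. (2020) prove an $\Omega(d)$ matrix-vector lower bound for regression, using the fact that a Wishart matrix stays Wishart after adaptive queries. We use their idea in Lemma 5.2. Related bounds concern rank testing (Sun et al., 2019) and linear systems (Dereziński et al., 2026). These models charge for every product, whereas our clients may solve local systems for free. The masking lemma bridges that gap. Rotation invariance as a source of learning lower bounds goes back to Ng (2004) and Warmuth & Vishwanathan (2005).

## 3 Problem Formulation

There are $K$ clients. Client $k$ holds labels $y_k$ and a matrix $X_k\in\mathbb R^{n_k\times d}$ whose rows are its inputs.

**Assumption 3.1 (Access to the data).** A *protocol with budget $m$* is a measurable randomized procedure that receives all labels and all local Gram matrices $X_kX_k^\top$ for free. It then makes at most $m$ adaptive *transmissions*, each of one of two kinds:

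- an **upload**, in which it chooses $k$ and $c\in\mathbb R^{n_k}$, and sets $w=X_k^\top c$;
- a **broadcast**, in which it chooses any $w\in\mathbb R^d$.

In both cases it learns $w$ and $X_lw$ for every client $l$. The *transcript* consists of its randomness and everything it learns. A prediction at a fresh input $x$ may be any function of the transcript, $x$, and all products $X_lx$.

This model contains all equivariant clients. Let the columns of $W$ be the vectors transmitted so far. A client rule takes $X_k$, $W$ and some scalars, such as labels and random seeds, and returns scalars and vectors. It is *equivariant* if, for every orthogonal $O$, replacing $(X_k,W)$ by $(X_kO^\top,OW)$ preserves its scalar outputs and multiplies its vector outputs by $O$.

**Proposition 3.2.** The scalar outputs of an equivariant rule are functions of the transcript. Each of its vector outputs can be obtained with one upload.

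Vectors that stay on the client cost nothing, because they can be recomputed from its data and the history. This applies to local iterates, control variates and generated inputs. A random initial vector costs one broadcast.

## 4 Methodology

We construct a random task that is easy to learn centrally and hard to learn with budget $m$. Fix integers $m,n\ge1$ and $d\ge n+8m$. Each client has at most $n$ inputs, and there are at most $N$ inputs in total. Set
$$
p=n+m+2,\qquad q=d-p,\qquad \varepsilon=\frac1{Nd^3}.
$$
Then $q\ge\frac58(d-n)\ge5m$.

> **Algorithm 1: Generating the hard task.**
>
> 1. Draw a standard Gaussian matrix $G\in\mathbb R^{(q-1)\times q}$ and a uniformly random orthogonal matrix $O\in\mathbb R^{d\times d}$. These define the task.
> 2. To draw an input with hidden value $z_i\in\mathbb R$, draw fresh standard Gaussian vectors $\xi_i\in\mathbb R^p$ and $a_i\in\mathbb R^{q-1}$.
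> 3. Return $x_i=O\big(\xi_i,\ \varepsilon G^\top a_i+\varepsilon^2z_ie_1\big)$.

Stacking the inputs gives
$$
X(z)=[\,\Xi,\ H\,]\,O^\top,\qquad H=\varepsilon\,(AG+\varepsilon ze_1^\top),\tag{1}
$$
where $\Xi$ and $A$ are standard Gaussian matrices.

### 4.1 Hiding the Informative Feature

Let $v$ be a unit null vector of $G$. Then
$$
\theta^*=\frac{O(0,v)}{\varepsilon^2v_1}\qquad\text{satisfies}\qquad X(z)\theta^*=z.\tag{2}
$$
Up to sign, $v$ is uniform on the sphere, so $\Pr(|v_1|\le t)\le t\sqrt q$. Hence $\|\theta^*\|\le N^2d^8$ with probability at least $1-1/d$.

The hidden values can be recovered only because $AG$ has a null direction. If $G$ had one more row, the term containing $z$ would be lost in Gaussian noise. We show that a few matrix-vector products cannot tell whether that row is present.

### 4.2 Masking Local Computation

A local Gram matrix could reveal as much about $H$ as $n$ matrix-vector products do. The block $\Xi$ prevents this. It has more columns than a client has samples, so the fluctuations of $\Xi_k\Xi_k^\top$ conceal $H_kH_k^\top$. Each transmission exposes at most one more dimension of the mask, and $p$ is chosen so that the mask lasts for all $m$ transmissions.

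### 4.3 Discussions

**Scope.** We do not prove a lower bound for arbitrary bit messages. Local operations that use the input coordinates, such as Adam or convolutions, are covered only if each matrix-vector product with the data that they need is charged. The server may use coordinates freely.

**Conditioning.** The tasks are worst-case and ill-conditioned. We have not optimized the polynomial exponents, and we make no claim about typical datasets.

## 5 Theoretical Analysis

We use the parameters of Section 4 and write TV for total variation distance. A *product query* to $H$ returns $Hw$ or $H^\top c$ for a chosen vector. All proofs are in Appendix A.

**Lemma 5.1 (Masking).** Fix a protocol with budget $m$ and its labels. There is a randomized simulator such that, for every fixed $H$:

1. it accesses $H$ only through at most $2m$ adaptive product queries;
2. its output is within TV distance $\frac12(1+mn)\|H\|_F^2$ of the transcript on $[\Xi,H]$.

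**Lemma 5.2 (One missing dimension is hard to detect).** Let $A_rG_r$ be a product of independent standard Gaussian matrices, with inner dimension $r$ and with $q$ columns. For any algorithm making at most $2m$ adaptive product queries, the output laws for $r=q-1$ and $r=q$ are within TV distance $\sqrt{m/q}$.

These lemmas give the central statement. In it, the labels $y$ are arbitrary side information and need not equal $z$.

**Theorem 5.3 (The hidden feature is invisible).** For every protocol with budget $m$ and every $y$, there is a law $\mathcal Q_y$ such that, for all $z$ with $\|z\|\le Nd$,
$$
\mathrm{TV}\big(\text{transcript on }(X(z),y),\ \mathcal Q_y\big)\le3\sqrt{\frac m{d-n}}.
$$

We first apply it to clients with plenty of data. Each client has $M\ge d$ samples and
$$
y_k=X_k\theta^*+\sigma\zeta_k,
$$
where $\sigma>0$, the designs are fixed, and the $\zeta_k$ are independent standard Gaussian vectors. A protocol computes fitted values $\hat y_k$ from its transcript. They need not come from a common model. Its risk is
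$$
\frac1{KM}\sum_{k=1}^K\mathbb E\|\hat y_k-X_k\theta^*\|^2 .
$$
Let $\mathcal R_m$ be the minimax risk with budget $m$, over instances satisfying $\|\theta^*\|\max_i\|x_i\|\le\sigma(Kd)^{12}$.

**Theorem 5.4 (Training alone is minimax optimal).** For all $K\ge1$, $M\ge d$ and $1\le m\le d/1000$,
$$
\Big(1-8(m/d)^{1/3}\Big)\frac{\sigma^2d}{M}\ \le\ \mathcal R_m\ \le\ \frac{\sigma^2d}{M},
\qquad\text{whereas}\qquad
\mathcal R_d\le\frac{\sigma^2d}{KM}.
$$
The upper bound on $\mathcal R_m$ is achieved without communication.

We next consider clients with fewer samples than dimensions. Here heterogeneity plays no role.

**Theorem 5.5 (Chance accuracy, even for IID clients).** Let $2\le C\le d$ and $d\ge n+8(m+1)$. Use Algorithm 1 with budget parameter $m+1$ and $N=Kn+1$, and let the hidden value of an input be its class in $\{1,\dots,C\}$. Give each client $n$ samples, with labels chosen by any rule independent of the task and of the Gaussian draws.

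1. On a fresh sample with a uniform label, every protocol with budget $m$ has expected accuracy at most
$$
\frac1C+3\sqrt{\frac{m+1}{d-n}}.
$$
2. If $Kn\ge d$, a protocol with $d-n+1$ uploads almost surely finds an affine classifier with zero test error.

Finally, Secure Aggregation (Bonawitz et al., 2017) returns a sum of client updates. To cover it, allow a sum $w=\sum_kX_k^\top c_k$ to count as a single upload. Let $\mathcal R_m^{\rm agg}$ be the resulting minimax regression risk.

**Corollary 5.6 (Aggregated uploads).** For all $K\ge1$, $M\ge d$ and $1\le m\le d/1000$,
$$
\mathcal R_m^{\rm agg}\ \ge\ \frac15\min\Big\{K,\Big\lfloor\frac d{1000m}\Big\rfloor\Big\}\cdot\frac{\sigma^2d}{KM}.
$$

Thus, for $\alpha\ge1$ and $K>5\alpha$, risk at most $\alpha\sigma^2d/(KM)$ requires $\Omega(d/\alpha)$ aggregated transmissions.

## 6 Consequences for Existing Methods

**Generation and distillation.** Consider a network whose first layer is dense with $h$ units. The later layers are arbitrary, and their parameters count as scalars. Rotating the inputs and the first-layer weights together preserves the task, disagreement and distillation losses. Gradient steps on the weights and on generated inputs are therefore equivariant.

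Run in this way for $T$ rounds, with $s$ generated inputs per client per round, FedCOG has budget at most $h+TK(h+s)$. By Theorem 5.5 with $C=2$ and $n\le d/2$, guaranteeing expected accuracy $3/4$ requires
$$
h+TK(h+s)+1\ \ge\ d/288 .
$$
The number of local steps and generation steps is irrelevant. The same accounting applies to FedAvg, FedProx, SCAFFOLD and local Newton methods.

**Homogenization.** For IID nondegenerate Gaussian features and $M>d+1$, averaging the local least-squares solutions has expected excess test risk $\sigma^2d/(K(M-d-1))$ and uses $K$ uploads. See Dobriban & Sheng (2021) for a detailed study of averaging. Theorem 5.4 shows that, when $K\ll d$, no equivariant generator can give every heterogeneous federation this behavior.

**Ensembles.** Take IID uniform labels in Theorem 5.5, and suppose the output belongs to a fixed family of $2^S$ classifiers. Hoeffding's maximal inequality bounds its expected *training* accuracy by
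$$
\frac1C+3\sqrt{\frac{m+1}{d-n}}+\sqrt{\frac S{Kn}} .
$$
With $n=\lfloor d/2\rfloor$ and $m=o(d)$, merely fitting the training set therefore requires a model of $\Omega(Kd)$ bits.

**Streaming.** Consider an equivariant one-pass learner that stores $j\le d/2000$ vectors and any number of scalars, with scalar random seeds. Split its stream into $K$ blocks of $\lfloor d/2\rfloor$ samples. It becomes a protocol with budget $j(K+1)$, so it needs $\Omega(d^2/j)$ samples in the worst case. With unrestricted memory, $d$ samples suffice. For this class of learners, this is a polynomial memory-sample tradeoff of the kind conjectured by Sharan et al. (2019).

## 7 Conclusion and Future Works

For rotation-equivariant clients, local computation cannot replace communication in the worst case. Below order $d$ vectors, a heterogeneous federation gains essentially nothing over training alone. An IID federation whose clients hold a fixed fraction of $d$ samples may learn nothing at all.

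Two questions remain. The first is whether the same statements hold for arbitrary protocols using $o(d^2)$ bits. The second is whether Theorems 5.4 and 5.5 hold in full when a sum over any number of clients counts as one vector. Corollary 5.6 proves a weaker statement in that model.

## A Appendix

### A.1 Preliminaries

If two probability densities satisfy $f'\ge e^{-t}f$, their TV distance is at most $t$. We use this in the following two facts.

**Fact A.1.** Let $S$ be a standard $r\times r$ Wishart matrix with $p\ge r+2$ degrees of freedom, and let $E\succeq0$ be fixed. Then
$$
\mathrm{TV}(S,S+E)\le\tfrac12\operatorname{tr}E,\qquad \mathbb E\operatorname{tr}S^{-1}=\frac r{p-r-1}.
$$

*Proof.* On positive definite matrices, the density is $f(S)\propto\det(S)^{(p-r-1)/2}e^{-\operatorname{tr}S/2}$. Monotonicity of the determinant gives $f(S)\ge e^{-\operatorname{tr}E/2}f(S-E)$, which proves the first claim. The second is the usual inverse-Wishart mean. ∎

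**Fact A.2.** Let $u$ consist of the first $r$ coordinates of a uniform unit vector in $\mathbb R^a$, where $a\ge r+3$. Let $R\succ0$, $E\succeq0$ and $b=R^{1/2}u$. Then
$$
\mathrm{TV}\big(b,(R+E)^{1/2}u\big)\le\tfrac12\operatorname{tr}(R^{-1}E),\tag{3}
$$
$$
\mathbb E\operatorname{tr}(R-bb^\top)^{-1}=\Big(1+\frac1{a-r-2}\Big)\operatorname{tr}R^{-1}.\tag{4}
$$

*Proof.* The density of $b$ is
$$
f_R(b)=c_{a,r}\det(R)^{-1/2}\,(1-b^\top R^{-1}b)_+^{(a-r-2)/2}.
$$
Since $(R+E)^{-1}\preceq R^{-1}$,
$$
f_{R+E}\ge\det(I+R^{-1}E)^{-1/2}f_R\ge e^{-\operatorname{tr}(R^{-1}E)/2}f_R .
$$
This proves (3). For (4), use
$$
(R-bb^\top)^{-1}=R^{-1/2}\Big(I+\frac{uu^\top}{1-\|u\|^2}\Big)R^{-1/2}.
$$
The law of $u$ is rotation invariant. The ratio $\|u\|^2/(1-\|u\|^2)$ is a ratio of independent $\chi^2_r$ and $\chi^2_{a-r}$ variables, so its mean is $r/(a-r-2)$. Taking expectations gives (4). ∎

### A.2 Proof of Proposition 3.2

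The transcript contains $W$, $X_kW$ and $X_kX_k^\top$. From these, construct a matrix $\tilde X_k$ with $\tilde X_kW=X_kW$ and $\tilde X_k\tilde X_k^\top=X_kX_k^\top$. Two lists of vectors with the same Gram matrix differ by an orthogonal map. So there is an orthogonal $O$ with $OW=W$ and $X_k=\tilde X_kO^\top$.

Run the rule on $(\tilde X_k,W)$. By equivariance, its scalar outputs are the true ones. A vector output $\tilde w$ is fixed by the orthogonal map that is the identity on the span of the input vectors and minus the identity on the complement. Hence $\tilde w=\tilde X_k^\top c+Wb$ for coefficients $c,b$ that we can compute. The true output is $O\tilde w=X_k^\top c+Wb$, which needs one upload. ∎

### A.3 Proof of Lemma 5.1

Fix $H$ and the randomness of the protocol.

**An enlarged record.** Split each transmitted vector into its first $p$ and last $q$ coordinates. Let $V\subseteq\mathbb R^p$ and $V'\subseteq\mathbb R^q$ be the spans of these parts, with orthogonal projectors $P_V$ and $P_{V'}$. The *record* consists of the transcript together with $\Xi P_V$ and $HP_{V'}$. We simulate this record. Define
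$$
R_k=\Xi_k(I-P_V)\Xi_k^\top,\qquad E_k=H_k(I-P_{V'})H_k^\top,\qquad B_k=R_k+E_k .
$$
The matrix $B_k$ can be computed from the record alone, because
$$
B_k=X_kX_k^\top-\Xi_kP_V\Xi_k^\top-H_kP_{V'}H_k^\top .
$$
Let $\mathcal C_k$ be the span of the coefficient vectors used in uploads from client $k$. Both $R_k$ and $E_k$ vanish on $\mathcal C_k$. Inverses and densities below are taken on $\mathcal C_k^\perp$, whose dimension is $r_k\le n$. Clients with $r_k=0$ need no further simulation.

We maintain the following invariant.

> Each $R_k$ is positive definite on $\mathcal C_k^\perp$. Given $H$ and the record, $\Xi_k(I-P_V)=R_k^{1/2}U_k^\top$, where the $U_k:\mathcal C_k^\perp\to V^\perp$ are independent uniformly random isometries.

Initially this is the polar decomposition of independent Gaussian matrices.

**One true transmission.** Process the last $q$ coordinates $w'$ first. For an upload $(k,c)$, one product query gives $w'=H_k^\top c$. For a broadcast, $w'$ is already known. One more query gives $Hw'$, and we add $w'$ to $V'$. This stage is deterministic given $H$ and the record. After it, an upload satisfies $E_kc=0$, and hence
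$$
R_kc=B_kc.\tag{5}
$$

Now process the first $p$ coordinates. If they lie in $V$, the record already determines the answer. For an upload, this happens exactly when $c\in\mathcal C_k$. Otherwise $V$ gains a unit vector $e\in V^\perp$.

For a broadcast, $e$ is determined by the past. For an upload, the invariant shows that $e$ is uniform on the sphere of $V^\perp$, and that
$$
(I-P_V)\Xi_k^\top c=\sqrt{c^\top R_kc}\;e,\qquad \Xi_ke=\frac{R_kc}{\sqrt{c^\top R_kc}}.\tag{6}
$$
For every client $l$ that is not uploading,
$$
\Xi_le=R_l^{1/2}u_l,\qquad u_l=U_l^\top e.\tag{7}
$$
Given $e$, the $u_l$ are independent and distributed as in Fact A.2, with $r=r_l$ and $a=\dim V^\perp$. Before transmission $j+1$, where $0\le j<m$, we have $a\ge p-j\ge n+3$.

Given $e$, equations (6) and (7) condition each isometry separately. Each conditional law is invariant under the orthogonal maps of $V^\perp$ that fix $e$. So the new residual matrices are again independent and uniformly oriented. Their Gram matrices are $R_l-(\Xi_le)(\Xi_le)^\top$.

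For a client that is not uploading, this matrix is positive definite because $\|u_l\|<1$ almost surely. For the uploader, take an orthonormal basis of $\mathcal C_k^\perp$ whose first vector is parallel to the projection of $c$. The new matrix is the Schur complement of the first diagonal entry of $R_k$. It is positive definite on the new $\mathcal C_k^\perp$. This proves the invariant.

**Bounding the inverse traces.** The inverse of that Schur complement is a principal submatrix of $R_k^{-1}$. An upload therefore does not increase the uploader's $\operatorname{tr}R_k^{-1}$. For every other client, (4) applies. Together with Fact A.1, this gives, at every time and for every client,
$$
\mathbb E\operatorname{tr}R_l^{-1}\le\frac n{p-n-1}\prod_{j=0}^{m-1}\frac{p-n-j-1}{p-n-j-2}=\frac n{p-n-m-1}=n.\tag{8}
$$

**The simulator.** It draws the initial Gram matrices as independent standard Wishart matrices with $p$ degrees of freedom. It then follows the procedure above, with $B_l$ in place of $R_l$ in (6) and (7). If a required matrix is not positive definite, it stops with an arbitrary output. It makes at most two product queries per transmission.

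Couple the true and simulated records step by step. By Fact A.1, the initial Gram matrices can be made to differ with probability at most $\frac12\|H\|_F^2$. While the records agree, (5) shows that (6) is simulated exactly. By (3), the draws in (7) can be made to differ with conditional probability at most
$$
\frac12\sum_l\operatorname{tr}(R_l^{-1}E_l)\le\frac12\sum_l\|H_l\|_F^2\operatorname{tr}R_l^{-1}.
$$
Take expectations under the true law, apply (8), and sum over the $m$ transmissions. The total failure probability is at most $\frac12(1+mn)\|H\|_F^2$. ∎

### A.4 Proof of Lemma 5.2

Stack $A_r$ on top of $G_r^\top$ to obtain a standard Gaussian matrix $F$ with $r$ columns. The product $A_rG_r$ is an off-diagonal block of $FF^\top$. Hence each product query can be answered with one product $FF^\top u$. By linearity, and by padding, we may assume that there are exactly $2m$ such queries and that they are orthonormal.

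We recall the argument of Braverman et al. (2020). After $j$ queries, $FF^\top$ is a known matrix plus $F_jF_j^\top$. Conditionally on the past, $F_j$ has $r-j$ independent standard Gaussian columns in the orthogonal complement of those queries.

To check the induction step, let $u$ be the next query. Multiply $F_j$ on the right by an orthogonal matrix, depending only on $F_j^\top u$, so that $F_j^\top u=\rho_je_1$ with $\rho_j>0$. Then $\rho_j^2\sim\chi^2_{r-j}$. The first column becomes $\rho_ju+g_j$, where $g_j$ is standard Gaussian on the complement of all $j+1$ queries. The other columns are standard Gaussian on that complement, and all these variables are independent. The new part of the answer is $\rho_j(\rho_ju+g_j)$. It determines the first column and reveals nothing about the others.

Thus the algorithm's output is obtained from independent variables $\rho_j^2\sim\chi^2_{r-j}$, $0\le j<2m$, by a randomized map that does not depend on $r$.

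Let $\psi=(\log\Gamma)'$. For $a\ge2$, Taylor's theorem and the bound $\psi'(x)\le2/x$ for $x\ge1$ give
$$
\mathrm{KL}(\chi^2_a\,\|\,\chi^2_{a+1})=\log\Gamma\big(\tfrac{a+1}2\big)-\log\Gamma\big(\tfrac a2\big)-\tfrac12\psi\big(\tfrac a2\big)\le\frac1{2a}.
$$
Here $a=q-1-j\ge q-2m$, so the total divergence is at most $m/(q-2m)\le2m/q$. Pinsker's inequality gives the result. ∎

### A.5 Proof of Theorem 5.3

We may reveal $O$ and treat it as part of the protocol's randomness. The protocol then acts on $[\Xi,H]$. Let $\mathcal Q_y$ be the output law of the simulator of Lemma 5.1 on $\varepsilon A_qG_q$. It does not depend on $z$. We reach it in three steps, using $\varepsilon\|z\|\le d^{-2}$.

**Removing the mask.** By (1), $\mathbb E\|H\|_F^2\le2\varepsilon^2Nd^2$. Also $1+mn\le d^2$. Replacing the true transcript by the simulator's output on $H$ therefore costs at most $\varepsilon^2Nd^4\le1/d$ in TV.

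**Adding one dimension.** For fixed $z$, a product query to $H$ can be answered with a product query to $A_{q-1}G_{q-1}$. By Lemma 5.2, replacing this matrix by $A_qG_q$ costs at most $\sqrt{m/q}$.

**Removing the hidden feature.** The square matrix $G_q$ is almost surely invertible, and
$$
A_qG_q+\varepsilon ze_1^\top=(A_q+\varepsilon ze_1^\top G_q^{-1})\,G_q .
$$
Given $G_q$, this shifts the Gaussian matrix $A_q$ by a matrix of Frobenius norm at most $d^{-2}\|e_1^\top G_q^{-1}\|$. The TV cost is at most half that norm.

The quantity $1/\|e_1^\top G_q^{-1}\|$ is the distance from the first column of $G_q$ to the span of the others. It is distributed as the absolute value of a standard Gaussian, so it is below $1/d$ with probability at most $1/d$. This step costs at most $2/d$.

The total is at most $\sqrt{m/q}+3/d$. Since $q\ge\frac58(d-n)$ and $d\ge9$, this is at most $3\sqrt{m/(d-n)}$. ∎

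### A.6 Proof of Theorem 5.4 and Corollary 5.6

**Upper bounds.** Projecting $y_k$ onto the column space of $X_k$ needs only its Gram matrix, and has expected squared error at most $\sigma^2d$. This gives $\mathcal R_m\le\sigma^2d/M$. Broadcasting a basis of $\mathbb R^d$ reveals every design. Pooled least squares then gives $\mathcal R_d\le\sigma^2d/(KM)$.

**The hard instances.** By scaling, assume $\sigma=1$. Choose a number of blocks $g$ and a budget $m'$ as follows.

- For Theorem 5.4, take $g=K$ and $m'=m$.
- For Corollary 5.6, take $g=\min\{K,\lfloor d/(1000m)\rfloor\}$ and $m'=gm$.

Set
$$
\tau=(m'/d)^{1/3}\le\tfrac1{10},\qquad n=d-\lceil\tau d\rceil,\qquad N=gn .
$$
Then $1/d\le\tau^3\le\tau/100$. It follows that $n\ge(1-1.01\tau)d\ge0.89d$. Also $d-n\ge\tau d\ge100m'$.

Use Algorithm 1 with budget $m'$ to draw $g$ blocks of $n$ inputs. Assign each client to a block, using every block. A client's $M$ samples are copies of the inputs in its block, with each input appearing at least once. Let $M_i$ be the total multiplicity of input $i$. Draw the hidden values independently as $z_i\sim\mathcal N(0,d/M_i)$, and label each copy with $z_i$ plus independent standard Gaussian noise. By (2), this is an instance of the regression model.

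In both cases, the given protocol can be simulated with budget $m'$ on the $g$ blocks. An ordinary upload is an upload from one block. An aggregated upload is a sum of at most $g$ uploads, one from each block.

Average the fitted values over the copies of input $i$ to obtain $\hat z_i$. This does not increase the total squared error, which is therefore at least
$$
\mathcal E=\sum_{i=1}^NM_i(\hat z_i-z_i)^2 .
$$

**The reference experiment.** Keep the joint law of $(z,y)$, but draw the transcript from $\mathcal Q_y$. Given $y$ and this transcript, the variables $\sqrt{M_i}\,z_i$ are independent Gaussians of variance $d/(d+1)$. Thus $\frac{d+1}d\mathcal E$ is conditionally a noncentral $\chi^2_N$ variable, which stochastically dominates a central one. Put $t=\frac d{d+1}N(1-\tau)$. Chebyshev's inequality gives
$$
\Pr\nolimits_{\rm ref}(\mathcal E\le t)\le\frac2{N\tau^2}\le2.3\tau .
$$

**The true experiment.** We have $\mathbb E\|z\|^2\le Nd$ and $\mathbb E\|X(z)\|_F^2\le Nd$. By Markov's inequality and Section 4.1, each of the events
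$$
\|z\|>Nd,\qquad \|X(z)\|_F>Nd,\qquad \|\theta^*\|>N^2d^8
$$
has probability at most $1/d$. Outside the last two events the instance is admissible, because $N^3d^9\le(Kd)^{12}$. Outside the first event, Theorem 5.3 applies with TV distance at most $3\sqrt{m'/(\tau d)}=3\tau$.

So, with probability at least $1-2.3\tau-3\tau-0.03\tau$, the instance is admissible and $\mathcal E>t$. The supremum of the expected total squared error over admissible instances is therefore at least
$$
t\,(1-5.33\tau)\ \ge\ gd\,(1-0.01\tau)(1-1.01\tau)(1-\tau)(1-5.33\tau)\ \ge\ (1-8\tau)\,gd .
$$
Dividing by $KM$ proves Theorem 5.4. Since $1-8\tau\ge1/5$, it also proves Corollary 5.6. ∎

### A.7 Proof of Theorem 5.5

**Lower bound.** Condition on the training labels $y$. Treat the test input as the only sample of an extra client, and withhold its label $y_0$. After the protocol stops, upload this input. The prediction is then a function of a transcript with budget $m+1$.

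The hidden vector $z=(y,y_0)$ satisfies $\|z\|\le C\sqrt N\le Nd$. By Theorem 5.3, for every value of $y_0$, the transcript is within TV distance $3\sqrt{(m+1)/(d-n)}$ of the same law $\mathcal Q_y$. Under that law the prediction is independent of the uniform label $y_0$, so it is correct with probability at most $1/C$.

**Upper bound.** Upload $d-n$ inputs from clients other than the first. Together with the first client's inputs, they form a $d\times d$ matrix $\bar X$ with labels $\bar y$.

This matrix is almost surely invertible. Indeed, the corresponding rows of $[\Xi,A,z]$ form a matrix with $d-1$ independent Gaussian columns and one fixed nonzero column. The linear map taking these rows to $\bar X$ is invertible because $G$ has rank $q-1$ and $v_1\ne0$.

By (2), $\theta^*=\bar X^\top(\bar X\bar X^\top)^{-1}\bar y$. The transcript determines $\bar X\bar X^\top$, so one more upload from the first client yields $\theta^*$. The affine classifier
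$$
x\mapsto\arg\max_{c\in\{1,\dots,C\}}\big(c\,\langle\theta^*,x\rangle-c^2/2\big)
$$
returns the class nearest to $\langle\theta^*,x\rangle$. By (2), this is the true class. ∎
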